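\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Oset}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lbar}{\bar{\ell}}
\newcommand{\tbar}{\bar{\tau}}
\newcommand{\vsat}{v^{\mathrm{sat}}}
\newcommand{\diag}{\operatorname{diag}}

\title{Forward Invariance of Readiness Barriers:\\
A Short Proof by Drag Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The readiness barrier of an overactuated multirotor is the log-determinant of
its drag-aware authority matrix, minus a floor. Suppose that the allocation
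matrix has full row rank and no zero column, and that the floor is a regular
value above the rotor-dropout level. Silano's theorem states that this function
is then a control barrier function, that the allocation quadratic program is
feasible on the certified set, and that every locally Lipschitz feedback obeying
the barrier inequality keeps the rotor speeds in one component of that set for
all time. We give a short, self-contained proof. One determinant bound makes the
set compact, the torque that cancels drag is always feasible on it, and a sign
argument shows that it cannot be left. The proof needs no formula for the
barrier gradient, no constraint qualification, no sensitivity theory, and no
comparison lemma. The regular-value assumption can be dropped when the
inequality holds on a neighborhood of the set. Separately, a two-rotor example
shows that the minimizer of the program need not be locally Lipschitz, contrary
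to a lemma used in the original proof. Under the assumptions above and with
continuous commands, it is still continuous and all its trajectories from the
certified set are safe.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{multirotor} with more rotors than controlled wrench components
can realize one wrench with many rotor-speed vectors. Classical allocators
choose among them by minimizing effort~\cite{Johansen}. The choice also
determines how fast the wrench can be changed: a nearly stopped rotor has little
thrust slope, and a nearly saturated one has little spare torque. Franchi's
drag-aware co-metric~\cite{Franchi} captures both effects, and its
log-determinant is called the \emph{readiness}.

Silano~\cite{Silano} keeps the readiness above a floor by using it as a Control
Barrier Function (CBF)~\cite{Ames} in a torque-level Quadratic Program (QP). The
central guarantee is \cite[Thm.~7]{Silano}: for a regular floor above the
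dropout level, the QP is feasible and locally Lipschitz feedbacks satisfying the
barrier row render the certified set forward invariant. Its proof rests on five
earlier results. They compute the dropout gap and the readiness gradient, bound
the rotor weights from below, build an acceleration aligned with the gradient,
and pass from a uniform Slater condition to Lipschitz continuity of the QP
minimizer. The comparison lemma then concludes.

We know of no other proof. The sampled-data sequel~\cite{SilanoDelay} quotes the
theorem and proves a different certificate, whose fallback torque steers the
rotors toward maximal readiness. The articulated version of Silano and
Saska~\cite[Thm.~9]{SilanoSaska} assumes both feasibility and Lipschitz
continuity.

Most of this apparatus can be removed, because the barrier row never asks the
readiness to increase on the certified set. The rotors need only keep their
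speeds, and below saturation they always can, by cancelling drag. Every
certified state is thus an equilibrium for an admissible torque, whatever the
gradient is. The determinant is needed just once, to keep the set away from zero
spin and saturation.

The individual ingredients are known. The determinant bound is that of
\cite[Thm.~1]{Silano}, also used in \cite[Prop.~3]{SilanoDelay}, and we reprove
it. The drag-cancelling torque is the trim input in the cost
of~\cite{SilanoSaska}. The last-exit and inward-perturbation arguments are
classical in invariance theory; see~\cite{Blanchini} for background
and~\cite{Konda} for barrier conditions that need no regular value. Our example
adapts the mechanism of Robinson's non-Lipschitz QP~\cite{Robinson}, whose
relevance to control is explained in~\cite{Mestres}.

\textbf{Contributions.} With assumptions A1--A3 of Section~\ref{sec:model}, we
obtain the following.
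\emph{(i) Short proof:} all of \cite[Thm.~7]{Silano} follows from
Lemma~\ref{lem:walls} and the proof of Theorem~\ref{thm:main}.
\emph{(ii) Weaker hypotheses:} A3 is unnecessary if the feedback satisfies the
barrier row on a neighborhood of the certified set.
\emph{(iii) The filter itself:} under A1--A3 and with continuous commands, the
QP minimizer is continuous and safe (Corollary~\ref{cor:filter}), although it
need not be locally Lipschitz (Proposition~\ref{prop:example}). Item~(iii) plays
no part in the proof of~(i).

\section{Modeling and Notation}
\label{sec:model}

The model is that of~\cite{Silano}. The spin rates $v\in\R^n$ produce the wrench
$A\phi(v)\in\R^m$, where $\phi_i(v)=v_i|v_i|$ and $A$ has columns $A_i$. With
positive constants $m_i,b_i,\tbar_i$, they evolve by
\begin{equation}\label{eq:motor}
  \dot v=a(v,\tau):=M^{-1}\bigl(\tau-B\phi(v)\bigr),
\end{equation}
where $M=\diag(m_i)$ and $B=\diag(b_i)$. A torque is \emph{admissible} if
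$|\tau_i|\le\tbar_i$ for all $i$. Let $\vsat_i=\sqrt{\tbar_i/b_i}$, and let $\E$
be the open box given by $|v_i|<\vsat_i$. The rotor weights and the co-metric are
\begin{equation}\label{eq:D}
  \psi_i(v_i)=\frac{v_i^2(\tbar_i-b_iv_i^2)^2}{m_i^2},\quad
  D(v)=4\sum_i\psi_i(v_i)A_iA_i^\top .
\end{equation}
For a floor $\lbar\in\R$, the barrier and the certified set are
\begin{equation}
  h=\ln\det D-\lbar,\qquad \C=\{v\in\E:h(v)\ge0\}.
\end{equation}
Since $\det D$ is a polynomial, $h$ is smooth on the open set
$\Oset=\{v\in\E:\det D(v)>0\}$, which contains $\C$.

Put $v_i^\star=\vsat_i/\sqrt3$, $\psi_i^\star=\psi_i(v_i^\star)$, and
\begin{equation}
  S=\sum_i\psi_i^\star A_iA_i^\top,\qquad
  \lambda_k=\psi_k^\star A_k^\top S^{-1}A_k .
\end{equation}
The dropout level is $\ell^\dagger=\ln\det(4S)+\max_k\ln(1-\lambda_k)$, with
$\ln0=-\infty$. The assumptions of~\cite{Silano} are:
\begin{itemize}
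\item[\textbf{A1}] $A$ has rank $m<n$ and no zero column (so $S\succ0$).
\item[\textbf{A2}] $\lbar>\ell^\dagger$, that is,
  $e^{\lbar}>(1-\lambda_k)\det(4S)$ for every $k$.
\item[\textbf{A3}] The floor is a regular value: $\nabla h\ne0$ wherever $h=0$
  in $\Oset$.
\end{itemize}

Fix a continuous, strictly increasing $\alpha:\R\to\R$ with $\alpha(0)=0$. The
\emph{barrier row} is
\begin{equation}\label{eq:row}
  \nabla h(v)^\top a(v,\tau)\ge-\alpha(h(v)),
\end{equation}
and $h$ is a \emph{valid CBF on $\C$} if at each $v\in\C$ some admissible torque
satisfies it. Given a nominal torque $\tau_{\mathrm{ref}}$, a wrench-rate demand
$\mu$, and weights $R\succ0$ and $\rho>0$, the allocation filter is
\begin{equation}\label{eq:qp}
  \begin{aligned}
  \min_{\tau,\delta}\;&\|\tau-\tau_{\mathrm{ref}}\|_R^2+\rho\|\delta\|^2\\
  \text{s.t.}\;&\eqref{eq:row},\quad \tau\text{ admissible},\quad
  J(v)\,a(v,\tau)=\mu+\delta,
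  \end{aligned}
\end{equation}
where $J(v)=2A\diag(|v_i|)$. A \emph{selection} is an admissible feedback
$\tau(t,v)$, $t\ge0$. We call it \emph{locally Lipschitz} if it is continuous,
and locally Lipschitz in $v$ locally uniformly in $t$. This includes joint local
Lipschitz continuity.

We use two matrix facts~\cite{Horn}: $0\preceq X\preceq Y$ implies
$\det X\le\det Y$, and $\det(S-xx^\top)=(1-x^\top S^{-1}x)\det S$. From ordinary
differential equations~\cite{Hartman} we use local existence for continuous
fields, Gronwall's inequality (hence uniqueness for locally Lipschitz fields),
and the continuation of solutions that stay in a compact subset of the domain.

\section{Theory and Allocation Filter}

\subsection{Geometry of the certified set}

Call $v\in\overline\E$ a \emph{wall point} if $v_k\in\{0,\pm\vsat_k\}$ for some
$k$. Zero spin and saturation both make a weight vanish, so one estimate
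excludes them together.

\begin{lemma}[No Wall Points]\label{lem:walls}
Under A1 and A2, $\C$ is compact and contains no wall point. Its connected
components are its nonempty intersections with the open sign orthants.
\end{lemma}
\begin{proof}
The weight $\psi_i$ is even, and
$\psi_i'=2v_i(\tbar_i-b_iv_i^2)(\tbar_i-3b_iv_i^2)/m_i^2$. So it rises from $0$
to $\psi_i^\star$ on $[0,v_i^\star]$ and falls back to $0$ on
$[v_i^\star,\vsat_i]$. At a wall point some $\psi_k$ vanishes, whence
$0\preceq D\preceq4(S-\psi_k^\star A_kA_k^\top)$ and
\begin{equation}\label{eq:wall}
  \det D\le(1-\lambda_k)\det(4S)<e^{\lbar}.
\end{equation}
The compact set $\{v\in\overline\E:\det D(v)\ge e^{\lbar}\}$ therefore has no
wall point, and so it equals $\C$. Finally, moving $v\in\C$ straight toward the
point $(\pm v_i^\star)_i$ of its own orthant decreases no $\psi_i$, and hence
does not decrease $\det D$. The part of $\C$ in each orthant is thus
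star-shaped.
\end{proof}

\subsection{Feasibility and forward invariance}

The statement of \cite[Thm.~7]{Silano} does not say where the selection must
satisfy the barrier row. We treat both possibilities: on a neighborhood of $\C$,
or on $\C$ alone. Under A1--A3 the next theorem therefore contains that result
on either reading.

\begin{theorem}[Barrier Validity and Invariance]\label{thm:main}
Assume A1 and A2.

\emph{(a)} The function $h$ is a valid CBF on $\C$, and \eqref{eq:qp} is
feasible at every $v\in\C$ for every $\rho>0$.

\emph{(b)} Let $\tau(t,v)$ be a locally Lipschitz selection that satisfies
\eqref{eq:row}, for all $t\ge0$, either
\begin{itemize}
\item[\emph{(N)}] on an open set $\U$ with $\C\subset\U\subset\Oset$, or
\item[\emph{(C)}] on $\C$, in which case assume also A3; here $\tau$ need not be
  defined outside $\C$.
\end{itemize}
Then each $v(0)\in\C$ has a unique closed-loop trajectory. It exists for all
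$t\ge0$ and stays in the sign-orthant component of
$\C\subset\operatorname{int}\E$ that contains $v(0)$.
\end{theorem}
\begin{proof}
\emph{(a)} Take $\tau=B\phi(v)$. It is admissible because $b_iv_i^2<\tbar_i$ on
$\E$, and it gives $a=0$. The row becomes $\alpha(h(v))\ge0$, which holds on
$\C$. The choice $\delta=-\mu$ completes a feasible point of \eqref{eq:qp}.

\emph{(b)} The field $F(t,v)=a(v,\tau(t,v))$ is locally Lipschitz, so
trajectories are unique. A trajectory that stays in $\C$ stays in one component
by continuity, and Lemma~\ref{lem:walls} identifies that component. It remains
to find a trajectory that stays in $\C$ for all time.

\emph{Case (N).} Let $v$ be the maximal solution in $\U$. Suppose that
$v(t_1)\notin\C$, and let $t_0<t_1$ be the last earlier time at which $v$ lies
in the closed set $\C$. On $(t_0,t_1]$ we have $h<0$, so the row gives
$\dot h\ge-\alpha(h)>0$. Then $h(v(t_1))>h(v(t_0))\ge0$, a contradiction. Thus
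$v$ stays in the compact set $\C$ and exists for all time.

\emph{Case (C).} Fix $T>0$. By compactness, $F(t,\cdot)$ has a Lipschitz
constant $K_0$ on $\C$ that is valid for all $t\le T$. Replace each component
$F_i$ by $\min_{y\in\C}\{F_i(t,y)+K_0\|v-y\|\}$, as in~\cite{McShane}. This
leaves $F$ unchanged on $\C$ and makes it continuous on $[0,T]\times\R^n$ and
globally Lipschitz in $v$, with constant $K=\sqrt nK_0$. Let $v$ solve
$\dot v=F$ on $[0,T]$.

For $\varepsilon>0$, let $v_\varepsilon$ solve $\dot v=F+\varepsilon\nabla h$ in
$\Oset$ from the same initial state. Whenever $h(v_\varepsilon)=0$, the row and
A3 give $\dot h\ge\varepsilon\|\nabla h\|^2>0$, so no last time $t_0$ as above
can occur. Hence $v_\varepsilon$ stays in $\C$ and exists on $[0,T]$. By
Gronwall's inequality,
\[
  \|v_\varepsilon(t)-v(t)\|\le\varepsilon\,Te^{KT}\max_{\C}\|\nabla h\| .
\]
Letting $\varepsilon\to0$ shows that $v$ stays in $\C$, where it solves the
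original equation. As $T$ is arbitrary, the proof is complete.
\end{proof}

Table~\ref{tab:compare} sets the two proofs side by side. The argument
in~\cite{Silano} takes the row to hold along the whole solution, which is the
situation of Case~(N). Case~(C) is needed only for the weaker hypothesis.

\begin{table}[tb]\centering\footnotesize
\caption{What each part of the theorem rests on.}
\label{tab:compare}
\begin{tabular}{@{}p{0.17\columnwidth}p{0.42\columnwidth}p{0.29\columnwidth}@{}}
\toprule
Part & In \cite{Silano} & Here\\
\midrule
Compactness & Determinant bound, then uniform lower bounds on the weights
  (Thm.~1, Lem.~3, Prop.~4) & Determinant bound on the closed box\\
Feasibility & Gradient-aligned acceleration, with a separate case for
  $\nabla h=0$ (Lem.~5) & $a=0$\\
Existence & Uniform Slater condition and Hoffman's bound (Lem.~6)
  & Hypothesis on the selection\\
Invariance & Comparison lemma & Sign of $\dot h$\\
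\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Role of A3]
Assumption A3 cannot be dropped in Case~(C). The floor $\lbar=\ln\det(4S)$
satisfies A2, and $\C$ is then the nonempty set of maximizers of $h$ in $\E$.
Both $h$ and $\nabla h$ vanish there, so $\tau\equiv0$ satisfies the row on
$\C$. This torque drives $v$ to $0$, which is not in the closed set $\C$.
\end{remark}

\subsection{Closed loop under the allocation filter}

Theorem~\ref{thm:main}, like its original, takes the Lipschitz property of the
selection as a hypothesis. In \cite[Lem.~6]{Silano} that property is also
asserted for the minimizer of \eqref{eq:qp}, and Section~\ref{sec:example} shows
that it can fail. Safety of the filter does not depend on it, since Case~(N)
needs only continuity. The continuity argument below is the standard one for
parametric convex programs; compare~\cite{Mestres}.

\begin{corollary}[Safety of the Minimizer]\label{cor:filter}
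Assume A1--A3, and let $\tau_{\mathrm{ref}}$ and $\mu$ be continuous on
$[0,\infty)\times\Oset$. On a neighborhood of $\C$, the program \eqref{eq:qp}
has a unique minimizing torque $\tau^\star(t,v)$, which is continuous. From each
$v(0)\in\C$ a closed-loop trajectory exists, and every maximal one is defined
for all $t\ge0$ and stays in the component of $\C$ containing $v(0)$.
\end{corollary}
\begin{proof}
Let $\U\subset\Oset$ be the open set of states at which some admissible torque
satisfies \eqref{eq:row} strictly. It contains $\C$: the torque
$B\phi(v)+\varepsilon M\nabla h(v)$ is admissible for small $\varepsilon>0$, and
its slack $\varepsilon\|\nabla h\|^2+\alpha(h)$ is positive on $\C$ by A3.

Eliminating $\delta$ leaves a continuous cost $Q(t,v,\tau)$, strictly convex in
$\tau$, on a compact convex feasible set. So $\tau^\star$ exists and is unique
on $\U$. Let $(t_j,v_j)\to(t,v)$ with $v\in\U$, and let $\hat\tau$ be a cluster
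point of $\tau^\star(t_j,v_j)$. It is feasible at $v$. Any admissible $\tau$
satisfying the row strictly at $v$ is feasible at $v_j$ for large $j$, so
$Q(t,v,\hat\tau)\le Q(t,v,\tau)$. By convexity such $\tau$ are dense in the
feasible set at $v$. Hence $\hat\tau=\tau^\star(t,v)$, and $\tau^\star$ is
continuous because the torque box is compact. Solutions therefore exist, and the
argument of Case~(N) applies to each of them.
\end{proof}

\section{Analytical Study}
\label{sec:example}

The Lipschitz step that we removed cannot be restored under A1--A3. The
obstruction arises when one rotor is at its torque limit and the other is close
to the peak of its weight, where it has almost no effect on the barrier row.

\begin{proposition}[A Non-Lipschitz Minimizer]\label{prop:example}
There is an instance of \eqref{eq:qp} satisfying A1--A3, with $n=2$, $m=1$,
$\tau_{\mathrm{ref}}=0$, and a constant wrench command, whose minimizer is not
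locally Lipschitz at an interior point of $\C$.
\end{proposition}
\begin{proof}
\emph{The instance.} Take $A=(1\;\;1)$, $m_i=b_i=\tbar_i=\rho=1$, $R=I$, and
$\alpha(h)=5h$. Both weights equal $\psi(x)=x^2(1-x^2)^2$, and
$\ell^\dagger=\ln\frac{16}{27}$. Set
\[
  v^0=\bigl(\tfrac23,\tfrac1{\sqrt3}\bigr),\qquad
  \lbar=\ln\tfrac{832}{729}-\tfrac5{52}.
\]
Then $h(v^0)=\frac5{52}$ and $\nabla h(v^0)=(-\frac{45}{52},0)$. Assumption A2
holds because $\ln\frac{52}{27}>\frac5{52}$. Assumption A3 holds because, on
$\C$, the gradient vanishes only at $|v_1|=|v_2|=1/\sqrt3$, where $h>0$.

As in~\cite{Silano}, a constant command $w_{\mathrm{des}}$ gives the demand
$\mu(v)=k_w(w_{\mathrm{des}}-A\phi(v))$ with $k_w>0$. Choose $w_{\mathrm{des}}$
so that $\delta=Ja-\mu$ equals $-\frac45$ at the state $v^0$ and the torque
$\tau^0=(1,\frac8{5\sqrt3})$. Note that $|\tau^0_2|<1$. Since
$J(v^0)=(\frac43\;\;\frac2{\sqrt3})$, the cost $Q=\|\tau\|^2+\delta^2$ has
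$\nabla_\tau Q=(-\frac2{15},0)$ there.

\emph{Local coordinates.} For $v$ near $v^0$, let $u(v)$ minimize $Q$ over
$\tau_2$ with $\tau_1=1$. It is smooth, and $u(v^0)=\tau_2^0$. Put
$c=\partial_2h$, and let
\[
  g=(1-v_1^2)\,\partial_1h+(u-v_2^2)\,c+5h
\]
be the slack of the row at $\tau=(1,u)$. Both $g$ and $c$ vanish at $v^0$, and
$c$ vanishes on the whole line $v_2=1/\sqrt3$. At $v^0$ we therefore have
$\partial_1c=0$ and
\[
  \partial_1g=\tfrac{11}3\,\partial_1h+\tfrac59\,\partial_1^2h<0,
  \qquad \partial_2c<0,
\]
where the signs follow from $\psi''(\frac23)=-\frac{74}{27}$ and
$\psi''(\frac1{\sqrt3})=-\frac83$. Thus $(g,c)$ are smooth coordinates near
$v^0$.

\emph{The minimizer.} Let $\varepsilon>0$ be small and $0\le s\le\varepsilon^3$.
We claim that at the state with $(g,c)=(-s,\varepsilon)$,
\begin{equation}\label{eq:min}
  \tau^\star=\bigl(1,\;u+s/\varepsilon\bigr).
\end{equation}
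This torque is admissible and meets the row with equality. The problem is
convex, so it suffices to find multipliers $\nu,\eta\ge0$, for the row and for
$\tau_1\le1$, such that $\nabla_\tau Q=\nu\nabla h-(\eta,0)$. The second
coordinate gives $\nu=2(1+4v_2^2)s/\varepsilon^2$, which is nonnegative and
$O(\varepsilon)$. The first gives $\eta=\nu\,\partial_1h-\partial_{\tau_1}Q$,
which tends to $\frac2{15}$ as $\varepsilon\to0$. This proves \eqref{eq:min}.

The states with $s=0$ and $s=\varepsilon^3$ tend to $v^0$ and are
$O(\varepsilon^3)$ apart. By \eqref{eq:min}, their torques $\tau_2^\star$ differ
by $\varepsilon^2+O(\varepsilon^3)$. No Lipschitz bound can hold near $v^0$.
\end{proof}

The example contradicts only the Lipschitz assertion of \cite[Lem.~6]{Silano}.
The statement of \cite[Thm.~7]{Silano} is unaffected, and
Corollary~\ref{cor:filter} still applies to this instance.

\section{Conclusion}

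For a floor above the dropout level, the readiness-barrier theorem comes down to
three facts. The certified set avoids the walls, the rotors can hold any speed
in it, and a barrier that must increase while negative never becomes negative. A
regular floor is needed in the theorem only when the barrier row is imposed on
the certified set alone.

\emph{Scope and limitations.} All results concern the nominal continuous-time
model \eqref{eq:motor}. The drag-cancelling torque proves feasibility but does
not track the wrench, and we do not revisit the tracking, robustness, or delay
results of~\cite{Silano}. Uniqueness of trajectories is proved for locally
Lipschitz selections. For the QP minimizer we prove existence and safety of all
trajectories, and leave their uniqueness open.

\end{document}
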